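# A Direct Proof of Causal Graph Pruning Under Tiered Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the pruning theorem of Chen & Barker (2026). The theorem states that, under tiered knowledge, the identifiability of a causal effect depends only on the edges entering the tiers from the first treatment to the last outcome. It also gives a formula for the effect in terms of the pruned graph. The original proof uses do-calculus, the hedge criterion, and a comparison of c-component decompositions. We derive the equivalence directly from the definition of identifiability, using one factorization and one limit. The formula then follows from a single appeal to the correctness of the algorithm named in it.

## 1 Introduction

Interventional queries ask how a system responds when some of its variables are set from outside (Pearl, 2009). An example is "How likely is a student to pass if we assign them a tutor?" Such a causal effect is *identifiable* when the causal graph and the observational distribution leave only one possible answer. Identifiability can be decided by IDENTIFY (Tian & Pearl, 2003; Huang & Valtorta, 2006) or by ID (Shpitser & Pearl, 2006a), both of which expect a causal graph as input.

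Background knowledge can reduce how much of this graph has to be supplied. Tiered knowledge arranges the variables in ordered groups, with all edges between groups directed forward (Andrews et al., 2020). In this setting, Chen & Barker (2026, Proposition 3.2) showed that one may discard every edge entering a tier before the first treatment or after the last outcome. Their proof, the only one we know of, has three stages. It first expresses the effect through an auxiliary effect, using Rules 2 and 3 of do-calculus. It then shows that the two effects are identifiable together, using the characterization of unidentifiability by hedges in both directions. It finally compares the c-components that IDENTIFY encounters in the original and pruned graphs.

Our contribution is a simpler proof of the whole theorem. We show that identifiability in either graph amounts to one condition on the parameters that the two graphs share. This argument uses no do-calculus, d-separation, hedges, c-components, or cited result of any kind. The correctness of IDENTIFY enters only in the claim about its output, where it cannot be avoided.

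Section 2 fixes the definitions. Section 3 discusses the closest earlier work, states the theorem, and explains the argument on an example. Section 4 concludes. The proofs are given in full in Appendix A.

## 2 Technical Preliminaries

As in Chen & Barker (2026), variables are discrete. We write $X$ for a variable, $x$ for one of its states, $\mathbf{X}$ for a set of variables, and $\mathbf{x}$ for an instantiation. The restriction of $\mathbf{y}$ to $\mathbf{Y}\setminus\mathbf{W}$ is written $\mathbf{y}\setminus\mathbf{w}$. The sum $\sum_{\mathbf{w}\setminus\mathbf{y}}$ runs over the instantiations $\mathbf{w}$ that agree with $\mathbf{y}$ on $\mathbf{W}\cap\mathbf{Y}$. The empty instantiation has probability $1$.

### 2.1 Causal Graphs, Models, and Tiers

A *causal graph* over observed variables $\mathbf{V}$ has directed edges, which form no cycle, and bidirected edges. Each bidirected edge stands for a hidden root variable that is a parent of both endpoints. A *c-component* is a connected component of the bidirected part of the graph.

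A *model* gives every variable, observed or hidden, a conditional probability table given its parents. As usual, a table may ignore some of its parents. The joint distribution $\Pr$ is the product of the tables, and the model is *positive* if $\Pr(\mathbf{V})>0$. The intervention $do(\mathbf{x})$ replaces the table of each $X\in\mathbf{X}$ by the indicator of its assigned state, which yields the distribution $\Pr_{\mathbf{x}}$.

*Tiered knowledge* is a map $\Gamma:\mathbf{V}\to\{1,\dots,t\}$ such that $A\to B$ implies $\Gamma(A)\le\Gamma(B)$, and $A\leftrightarrow B$ implies $\Gamma(A)=\Gamma(B)$. We write $\Gamma^-(\mathbf{S})$ and $\Gamma^+(\mathbf{S})$ for the least and greatest values of $\Gamma$ on $\mathbf{S}$.

### 2.2 Identifying Causal Effects

**Definition 2.1.** (Tian, 2004) For disjoint $\mathbf{X},\mathbf{Y}\subseteq\mathbf{V}$, the effect $\Pr_{\mathbf{X}}(\mathbf{Y})$ is *identifiable* in a graph $K$ if any two positive models of $K$ that agree on $\Pr(\mathbf{V})$ also agree on every $\Pr_{\mathbf{x}}(\mathbf{y})$.

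The IDENTIFY algorithm takes a graph $K$, an effect $\Pr_{\mathbf{T}}(\mathbf{O})$, and a topological order $V_1,\dots,V_n$ of $K$. We need two facts about it. The first is its correctness, and the second is part of its definition.

* **(I1)** If the effect is identifiable in $K$, the algorithm returns a formula that computes it from $\Pr(\mathbf{V})$ in every positive model of $K$ (Tian & Pearl, 2003; Huang & Valtorta, 2006, Theorem 1).
* **(I2)** Let $\mathbf{D}$ consist of $\mathbf{O}$ and its ancestors in $K$ with $\mathbf{T}$ deleted. The formula is built by sums, products, and quotients from the conditionals $\Pr(v_i\mid v_1,\dots,v_{i-1})$, where $V_i$ lies in a c-component of $K$ that meets $\mathbf{D}$; see (Tian, 2004, Section 3).

When $\mathbf{O}$ is empty, the formula is the constant $1$.

## 3 Edge Pruning Under Tiered Knowledge

Several earlier results simplify a graph without affecting identifiability. Tikka & Karvanen (2018) remove observed variables that are irrelevant to the query, and Chen & Darwiche (2024) remove variables that are functions of their parents. Tikka (2026) transfers identifying formulas between graphs by rechecking the separation statements in their derivations.

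Both ingredients of our argument have precedents. The factorization is a coarse case of the Q-decomposition of Tian & Pearl (2002), and we prove the case we need. The device of concentrating independent root variables near one instantiation was used by Mokhtarian et al. (2022, proof of Theorem 1) for identification under context-specific independence. Their argument approximates the effect and takes the identifying functional to be continuous. Ours needs no such continuity, because the two models we compare have exactly the same observational distribution before the limit is taken. What we add is that these two ingredients suffice for tiered pruning.

### 3.1 Edge Pruning for Causal Effects

Fix a causal graph $G$ with tiered knowledge $\Gamma$, and disjoint nonempty sets $\mathbf{X}$ and $\mathbf{Y}$ of treatments and outcomes.

**Definition 3.1.** (Andrews et al., 2020; Chen & Barker, 2026) The *T-component* $G^i$ keeps all variables of $G$ and those edges whose endpoints have maximum tier index $i$. The *pruned graph* $H$ is the graph over $\mathbf{V}$ with the edges of all $G^i$ such that $\Gamma^-(\mathbf{X})\le i\le\Gamma^+(\mathbf{Y})$.

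The query splits the variables into three blocks, any of which may be empty:

$$
\mathbf{W}=\{V:\Gamma(V)<\Gamma^-(\mathbf{X})\},\qquad
\mathbf{C}=\{V:\Gamma^-(\mathbf{X})\le\Gamma(V)\le\Gamma^+(\mathbf{Y})\},\qquad
\mathbf{L}=\mathbf{V}\setminus(\mathbf{W}\cup\mathbf{C}).
$$

We run IDENTIFY on $H$ with a topological order that lists $\mathbf{W}$ first and $\mathbf{L}$ last, as every tier-by-tier order does. Section 3.2 treats other choices.

**Proposition 3.2.** (Chen & Barker, 2026) *The effect $\Pr_{\mathbf{X}}(\mathbf{Y})$ is identifiable in $G$ exactly when it is identifiable in $H$. In that case, every positive model of $G$ satisfies*

$$
\Pr\nolimits_{\mathbf{x}}(\mathbf{y})=\sum_{\mathbf{w}\setminus\mathbf{y}}\Pr(\mathbf{w})\;\mathrm{IDENTIFY}_H(\mathbf{x}\cup\mathbf{w},\,\mathbf{y}\setminus\mathbf{w}).
$$

*The last factor is the formula that IDENTIFY returns for $\Pr_{\mathbf{xw}}(\mathbf{y}\setminus\mathbf{w})$ in $H$, evaluated on the observational distribution of the model of $G$.*

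The proof uses the tiers only through three properties, each immediate from the definitions.

* **(P1)** $\mathbf{X}\cap\mathbf{W}=\emptyset$ and $\mathbf{Y}\cap\mathbf{L}=\emptyset$.
* **(P2)** In both graphs, every edge between two blocks is directed forward in the order $\mathbf{W},\mathbf{C},\mathbf{L}$.
* **(P3)** The edges of $H$ are the edges of $G$ with an arrowhead in $\mathbf{C}$.

**Definition 3.3.** A *core* is a choice of tables for the variables in $\mathbf{C}$ and their hidden parents. We write $q(\mathbf{c}\mid\mathbf{w})$ for the product of these tables, summed over the hidden parents. We write $q_{\mathbf{x}}(\mathbf{c}\mid\mathbf{w})$ for the same expression after $do(\mathbf{x})$ has replaced the tables of $\mathbf{X}\cap\mathbf{C}$.

For each $\mathbf{w}$, both expressions are distributions over $\mathbf{C}$. By (P3), *$G$ and $H$ have the same cores*. We will show that, in either graph, the effect is identifiable exactly when $q$ determines the marginals $q_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w})$.

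To illustrate, take tiers $\{A_1,A_2\}$ and $\{X,Y\}$, with an edge $A_1\leftrightarrow A_2$. The effect is the average $\sum_{a_1,a_2}\Pr(a_1,a_2)\,q_x(y\mid a_1,a_2)$. Pruning forces $A_1$ and $A_2$ to be independent. One might therefore worry that a disagreement between two cores averages to zero in every model of $H$, yet shows up in a model of $G$. This cannot happen, because independent variables can already put almost all of their mass on any chosen pair $(a_1,a_2)$.

The correctness of IDENTIFY is used once, for the formula, and only in the graph $H$. Every proof must use or reprove it: with a single tier we have $H=G$ and $\mathbf{W}=\emptyset$, so the formula claim is (I1) itself.

### 3.2 Other Forms of the Identifying Formula

Chen & Barker (2026) leave the order used by IDENTIFY implicit, and some convention is needed. Consider $X\to Y\to L$ with tiers $\{X,Y\}$ and $\{L\}$. Since $L$ is isolated in $H$, the order $L,X,Y$ is topological there. It produces $\Pr(y\mid l,x)$, which differs from $\Pr_x(y)$ when $L$ is a noisy copy of $Y$.

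An alternative to ordering by tiers is to shorten the conditionals. Let $\mathbf{S}_i$ be the c-component of $V_i$ in the subgraph induced by $V_1,\dots,V_i$. Let $\mathbf{Z}_i$ consist of $\mathbf{S}_i$ and its observed parents, without $V_i$. For any graph, topological order, and positive model, Tian & Pearl (2002, Lemma 1) show that

$$
\Pr(v_i\mid v_1,\dots,v_{i-1})=\Pr(v_i\mid\mathbf{z}_i). \tag{R}
$$

We call the right-hand side the *reduced* conditional. The next result, which is not needed for Proposition 3.2, covers this convention. It also covers the remark of Chen & Barker (2026, footnote 7) that ID may replace IDENTIFY.

**Proposition 3.4.** *The formula in Proposition 3.2 remains valid if its last factor is produced by*

* *(a) IDENTIFY with reduced conditionals and any topological order of $H$;*
* *(b) IDENTIFY with full conditionals and any topological order of $G$; or*
* *(c) ID with any topological order of $H$.*

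## 4 Conclusion

Tiered pruning preserves identifiability because the original and pruned graphs have the same cores, and independent upstream variables suffice to expose any disagreement between two cores. The proof of this equivalence never alters a core or a state space. It therefore applies unchanged when the cores are restricted to an arbitrary class, for instance by functional dependencies or context-specific independencies in the tables of $\mathbf{C}$. Under such restrictions a hedge need not imply unidentifiability.

## A Proofs

### A.1 Proof of Proposition 3.2

We first express the relevant probabilities through the core.

**Lemma A.1.** *Every model of $G$ or of $H$ satisfies*

$$
\Pr(\mathbf{w},\mathbf{c})=\Pr(\mathbf{w})\,q(\mathbf{c}\mid\mathbf{w}), \tag{1}
$$

$$
\Pr\nolimits_{\mathbf{x}}(\mathbf{y})=\sum_{\mathbf{w}\setminus\mathbf{y}}\Pr(\mathbf{w})\,q_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w}), \tag{2}
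$$

$$
\Pr\nolimits_{\mathbf{xw}}(\mathbf{y}\setminus\mathbf{w})=q_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w}). \tag{3}
$$

*Proof.* By (P2), each hidden variable has all its children in one block, and no table mentions a later block. Summing the hidden variables out of the product of tables therefore gives

$$
\Pr(\mathbf{v})=p(\mathbf{w})\,q(\mathbf{c}\mid\mathbf{w})\,r(\mathbf{l}\mid\mathbf{w},\mathbf{c}),
$$

where each factor is a distribution over its own block. An intervention changes only the factors of the blocks it meets. By (P1), $do(\mathbf{x})$ leaves $p$ unchanged, while $do(\mathbf{x},\mathbf{w})$ makes $p$ a point mass. Both turn $q$ into $q_{\mathbf{x}}$. In every case, summing over $\mathbf{l}$ removes the last factor. This gives $p(\mathbf{w})=\Pr(\mathbf{w})$ and (1). Since $\mathbf{Y}\subseteq\mathbf{W}\cup\mathbf{C}$, marginalizing further gives (2) and (3). $\square$

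*Proof of Proposition 3.2.* Any core can be *completed* to a model of either graph. Give each variable in $\mathbf{W}\cup\mathbf{L}$ a positive table that ignores its parents, and give the remaining hidden variables arbitrary tables. The observational distribution is then

$$
\pi(\mathbf{w})\,q(\mathbf{c}\mid\mathbf{w})\,\rho(\mathbf{l}), \tag{4}
$$

where $\pi$ and $\rho$ are positive product distributions of our choice.

**Equivalence.** We show that identifiability in either graph is equivalent to the following condition, which is the same for both graphs:

> $(\ast)$ Any two cores with $q^1=q^2>0$ satisfy $q^1_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w})=q^2_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w})$ for all instantiations of $\mathbf{X}$, $\mathbf{W}$, and $\mathbf{Y}\setminus\mathbf{W}$.

Assume $(\ast)$. Two positive models that agree on $\Pr(\mathbf{V})$ have the same $\Pr(\mathbf{W})$ and, by (1), the same $q>0$. By $(\ast)$ and (2), they have the same effect.

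Conversely, assume the effect is identifiable, and take two cores with $q^1=q^2>0$. Fix $\mathbf{x}$, $\mathbf{w}^*$, and any $\mathbf{y}$ that agrees with $\mathbf{w}^*$ on $\mathbf{W}\cap\mathbf{Y}$. Complete both cores with the same $\pi$ and $\rho$. By (4), the two models have the same positive observational distribution, so identifiability and (2) give

$$
\sum_{\mathbf{w}\setminus\mathbf{y}}\pi(\mathbf{w})\Big[q^1_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w})-q^2_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w})\Big]=0 .
$$

This holds for every positive product distribution $\pi$, and the bracket is bounded and does not depend on $\pi$. Letting $\pi$ tend to the point mass at $\mathbf{w}^*$ shows that the bracket vanishes at $\mathbf{w}^*$. This proves $(\ast)$.

**Formula.** Assume $(\ast)$. By (1) and (3), $\Pr_{\mathbf{XW}}(\mathbf{Y}\setminus\mathbf{W})$ is identifiable in $H$, so (I1) provides a formula $F$ for it. By (P2) and (P3), all bidirected edges of $H$ lie inside $\mathbf{C}$, and so do all edges left after deleting $\mathbf{W}$. Since $\mathbf{Y}\setminus\mathbf{W}\subseteq\mathbf{C}$, (I2) shows that $F$ uses only conditionals of variables $V_i\in\mathbf{C}$. The predecessors of such a variable are all of $\mathbf{W}$ and part of $\mathbf{C}$. Hence $F$ depends on its input only through $\Pr(\mathbf{c}\mid\mathbf{w})=q(\mathbf{c}\mid\mathbf{w})$.

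Now take a positive model of $G$, and complete its core to a model of $H$, which is positive by (1) and (4). The two models share $q$, so $F$ has the same value in both. By (I1) and (3), its value in the model of $H$ is $q_{\mathbf{x}}(\mathbf{y}\setminus\mathbf{w}\mid\mathbf{w})$. Substituting into (2) gives the formula. $\square$

### A.2 Proof of Proposition 3.4

*Proof.* Each variant satisfies (I1); for (a) this follows from (R), and for (c) see (Shpitser & Pearl, 2006a). Let $\Pr$ and $\widetilde{\Pr}$ belong to the models of $G$ and $H$ in the last paragraph of Section A.1. It suffices to show that the formula has the same value on both.

Call a conditional of $V\in\mathbf{C}$ given $\mathbf{T}\subseteq(\mathbf{W}\cup\mathbf{C})\setminus\{V\}$ *safe* if $V$ is independent of $\mathbf{W}\setminus\mathbf{T}$ given $\mathbf{T}$ under $\widetilde{\Pr}$. Since the two models share $q$, a safe conditional satisfies

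$$
\Pr(v\mid\mathbf{t},\mathbf{w})=\widetilde{\Pr}(v\mid\mathbf{t},\mathbf{w})=\widetilde{\Pr}(v\mid\mathbf{t})
$$

for every $\mathbf{w}$ compatible with $\mathbf{t}$. Averaging over $\Pr(\mathbf{w}\mid\mathbf{t})$ gives $\Pr(v\mid\mathbf{t})=\widetilde{\Pr}(v\mid\mathbf{t})$. A formula built from safe conditionals therefore has the same value in both models.

(a) As before, only variables $V_i\in\mathbf{C}$ occur. Moving $\mathbf{W}$ to the front and $\mathbf{L}$ to the end gives another topological order of $H$ and leaves $\mathbf{Z}_i\subseteq\mathbf{W}\cup\mathbf{C}$ unchanged. Applying (R) to $\widetilde{\Pr}$ in the new order shows that the conditional of $V_i$ given $\mathbf{Z}_i$ is safe.

(b) For $V_i\in\mathbf{C}$, the set $\mathbf{Z}_i$ is the same in $G$ and $H$. Applying (R) in both graphs reduces this case to (a).

(c) We use the line numbers of (Shpitser & Pearl, 2006b, Figure 2). Line 2 discards $\mathbf{L}$ at the outset. From then until a branch first executes line 7, each call holds the marginal of the input on a set $\mathbf{A}\subseteq\mathbf{W}\cup\mathbf{C}$. This set is closed under taking observed parents in $H$, and $\mathbf{A}\cap\mathbf{W}$ consists of treatments. Lines 2–4 preserve these properties.

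Such a call otherwise uses its marginal only at lines 1, 6, and 7, through the chain-rule conditionals of variables $V\in\mathbf{C}$ given their predecessors $\mathbf{T}$ in $\mathbf{A}$. At line 1 this holds because there are no treatments, so $\mathbf{A}\subseteq\mathbf{C}$. At lines 6 and 7 it holds because the c-component used contains a non-treatment and so lies in $\mathbf{C}$. Calls after line 7 see only the product of these conditionals.

Finally, $\mathbf{T}\cup\{V\}$ is closed under taking observed parents in $H$. The variables in $\mathbf{W}\setminus\mathbf{T}$ are thus unconfounded roots of $H$ with no descendant in $\mathbf{T}\cup\{V\}$. They are independent of that set under $\widetilde{\Pr}$, so each of these conditionals is safe. $\square$
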